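# Mesh-Induced Patterns in Balanced Compartmental Reaction-Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compartmental models of balanced mass action networks on well-centered triangulations have no positive non-uniform steady states. We ask what happens when the mesh Laplacian has negative edge weights but remains positive semidefinite, with only the constants in its kernel, and the compartment volumes remain positive. If a single weight is negative, however slightly, then a balanced network with three species, four reactions and equal diffusivities has an exponentially stable, strictly positive pattern. On the same mesh, suitable bimolecular mass-conserving balanced networks realize every hyperbolic attractor. In the opposite direction, a fixed network has no positive stationary pattern, for any balanced rate constants and any diffusivities, if the negative part of the Laplacian has relative size $\varepsilon$ below an explicit threshold. The threshold depends only logarithmically on the size and conditioning of the mesh, and for general weights this dependence is sharp. On meshes of bounded size, conditioning and volume ratio, the least number of species in a bimolecular balanced network with a pattern is of exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

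## 1. Introduction

A closed mixture whose reactions obey detailed balance cannot sustain a spatial pattern. In the reaction-diffusion system
$$
\frac{\partial x_i}{\partial t}=d_i\,\mathrm{div}\,\mathrm{grad}\,x_i+f_i(x),\qquad i=1,\dots,m,
$$
with zero flux through the boundary, both terms dissipate the same free energy, so every positive steady state is uniform. A compartmental model intended for simulation or design should inherit this property.

Seslija, van der Schaft and Scherpen [1], building on [2], derive such a model from a well-centered triangulation. Under a persistency hypothesis they prove that its positive solutions approach uniform equilibria. Related energy estimates hold for Voronoi finite volumes [3], and persistency is established in the recent preprints [4, 5]. The dissipation argument requires the edge weights, which are the entries of the discrete Hodge star $*_1$, to be nonnegative. On a general planar triangulation some weights are negative, although the Laplacian is still symmetric and positive semidefinite. Does the absence of patterns depend on the sign of the weights, or does only its proof?

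It is well known that such discretizations can produce negative concentrations [6], and that slight violations of the sign condition are compatible with the elliptic maximum principle [7, 8]. Coarse grids also create spurious steady states of bistable equations [9], but those kinetics are not balanced. The closest work is that of Gärtner and Kamenski [10, Section 3.4]. They observe that a non-Delaunay edge can produce free energy locally, and argue that steady states will then deviate from the energy minimizer. To our knowledge, neither the existence of stable positive patterns of balanced networks on an arbitrary such mesh, nor a rate-independent condition excluding patterns, has been proved.

In the first part of the paper we show that the sign condition is necessary. Any negative edge sustains a stable pattern in an explicit three-species network of sufficiently high order (Theorem 3). With more species it sustains limit cycles and hyperbolic chaos (Theorem 5). These attractors are strictly positive and the uniform equilibria remain stable, so neither a positivity check nor a Turing analysis reveals them.

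In the second part we show that the network has to depend on the mesh. Every fixed network tolerates small negative weights without forming a positive stationary pattern, uniformly in its rate constants (Theorem 6). On a shape-regular planar triangulation with $N$ vertices, the angles may exceed $\pi/2$ by an amount of order $1/\ln N$. Together the two parts determine, on meshes of bounded size, conditioning and volume ratio, the order of the number of species that a bimolecular network needs to exploit a small defect.

**Notation.** $\mathbb R_+^m$ is the open positive orthant, $\mathbf 1$ is a vector of ones, and $e_a$ is a coordinate vector. Products and scalar functions of vectors act componentwise, $z_\pm=\max(\pm z,0)$, and $x^\alpha=\prod_i x_i^{\alpha_i}$. The concentration of species $i$ in compartment $u$ is $x_i^u$, so that $x^u\in\mathbb R^m$ and $x_i\in\mathbb R^N$. The order of quadratic forms is written $\preceq$.

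## 2. Balanced Networks on Signed Meshes

**Balanced Mass Action Kinetics.** A network on $m$ species consists of reversible reactions $\alpha_j\rightleftharpoons\beta_j$ between complexes in $\mathbb Z_{\ge0}^m$. Put $s_j=\beta_j-\alpha_j$. The network is *balanced* [2] if its fluxes have the form
$$
v_j(x)=\kappa_j\big[(x/x^*)^{\alpha_j}-(x/x^*)^{\beta_j}\big],\qquad \kappa_j>0,\quad x^*\in\mathbb R_+^m .
$$
Then $f=\sum_j s_jv_j$, and
$$
v_j(x)\,s_j^{\mathsf T}\ln(x/x^*)\le0, \tag{1}
$$
with equality only if $v_j(x)=0$. The *order* $\nu$ is the largest number of molecules in a complex. The network is *bimolecular* if $\nu\le2$, and we call it *mass-conserving* if every reaction preserves the number of molecules.

**Meshes.** A *mesh* consists of $N\ge2$ vertices, volumes $V_u>0$, and symmetric real weights $w_{uu'}$ whose Laplacian
$$
(Ly)^u=\sum_{u'\ne u}w_{uu'}(y^u-y^{u'})
$$
is positive semidefinite with kernel $\mathbb R\mathbf 1$. We write $\Delta=\mathrm{diag}(V)^{-1}L$. In the notation of [1], $\mathrm{diag}(V)=*_0$ and $L=\mathbf d^{\mathsf T}{*_1}\mathbf d$. The definition also covers mass-lumped linear finite elements in any dimension. Means over a mesh are weighted by the volumes.

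We call a mesh *Delaunay* if all its weights are nonnegative. For a planar triangulation, the weight of an edge is half the sum of the cotangents of the opposite angles. Nonnegativity is then the usual Delaunay condition, together with the absence of obtuse angles opposite boundary edges [10, 11].

Let $L_-$ be the Laplacian with weights $(w_{uu'})_-$, and let $\mu_{\min},\mu_{\max}$ be the extreme nonzero eigenvalues of $L$. Define
$$
\varepsilon=\min\{t\ge0: L_-\preceq tL\},\qquad \chi=N\mu_{\max}/\mu_{\min}.
$$
The *defect* $\varepsilon$ vanishes exactly for Delaunay meshes.

**Compartmental Model.** With constant diffusivities $d_i>0$, the closed model of [1] reads
$$
\dot x_i^u=-d_i(\Delta x_i)^u+f_i(x^u). \tag{2}
$$
A *pattern* is a steady state in $\mathbb R_+^{mN}$ whose compartment states $x^u$ are not all equal. It is *stable* if its Jacobian is Hurwitz. For mass-conserving networks, stability and attraction always refer to the invariant hyperplane on which $\sum_{u,i}V_ux_i^u$ is fixed.

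**Free Energy Balance.** Let $G=\sum_{u,i}V_u\big(x_i^u\ln(x_i^u/x_i^*)-x_i^u+x_i^*\big)$. By (1), positive solutions satisfy
$$
\dot G\le-\sum_i d_i(\ln x_i)^{\mathsf T}Lx_i . \tag{3}
$$

**Lemma 1.** *If $y\in\mathbb R_+^N$ and $|\ln y^u-\ln y^{u'}|\le T$ on every negative edge, then*
$$
(\ln y)^{\mathsf T}Ly\ge(4-\varepsilon T)\,\sqrt y^{\,\mathsf T}L\sqrt y .
$$

*Proof.* For distinct $b,c>0$ and $t=|\ln(b/c)|$,
$$
(b-c)\ln(b/c)=t\coth(t/4)\,(\sqrt b-\sqrt c)^2,\qquad 4\le t\coth(t/4)\le4+t .
$$
Use the classical lower bound on the positive edges and the upper bound on the negative edges. This gives $(\ln y)^{\mathsf T}Ly\ge\sqrt y^{\,\mathsf T}(4L-TL_-)\sqrt y$. ∎

Thus uniform positive equilibria are Lyapunov stable on every mesh. Moreover, in any pattern some concentration changes by a factor of at least $e^{4/\varepsilon}$ across a negative edge.

## 3. Pattern Formation

**Separation of Time Scales.** By a *hyperbolic attractor* we mean an equilibrium with Hurwitz Jacobian, or a compact uniformly hyperbolic attracting set without equilibria. Examples of the latter are linearly stable limit cycles and suspended solenoids. A *copy* of it is a hyperbolic attractor on which the flow is topologically equivalent. We use structural stability and Fenichel's theorem in the following form.

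**Proposition 2** ([12, 13]).

*(a) If a smooth vector field has a hyperbolic attractor, then every vector field sufficiently $C^1$-close to it on a neighbourhood of the attractor has a nearby copy.*

*(b) Consider a smooth system*
$$
\dot\xi=\eta^bP(\xi,\omega,\eta),\qquad\dot\omega=R(\xi,\omega,\eta),\qquad b\in\{1,2\}.
$$
*Suppose that $R(\xi,\omega_0(\xi),0)=0$ for a smooth map $\omega_0$, and that $\partial_\omega R$ is Hurwitz at these points. If the reduced system $\dot\xi=P(\xi,\omega_0(\xi),0)$ has a hyperbolic attractor, then the full system has a copy for all small $\eta>0$. As $\eta\to0$, the copy tends to the graph of $\omega_0$ over the attractor.*

**A Three-Species Network.** For an integer $n\ge1$, let $\mathcal N_n$ be the network
$$
A+B\rightleftharpoons\emptyset,\qquad B+F\rightleftharpoons(n+1)F,\qquad 2A+F\rightleftharpoons3A,\qquad A+F\rightleftharpoons F .
$$
We use the same letters for the concentrations.

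The first reaction is a fast annihilation. As in [14], it lets two positive concentrations represent the signed quantity $z=A-B$. The last two reactions are a variant of Schlögl's switch [15]. By consuming the fuel $F$, they hold $z$ near $1$ in one compartment and near $0$ elsewhere. A negative edge at that compartment pushes $z$ below zero at its other end, and so creates $B$. The second reaction converts each molecule of $B$ into $n$ molecules of fuel, which pays for the switch when $n$ is large.

Fix an endpoint $a$ of a negative edge and put
$$
p=\sum_{u\ne a}(w_{au})_-,\qquad\Lambda=\max_u\frac1{V_u}\sum_{u'}|L_{uu'}|,\qquad\Gamma=\frac{\Lambda V_a}{p}\ge1 .
$$

**Theorem 3.** *There is an absolute constant $C_0$ such that, whenever $n\ge C_0\Gamma^2$, the network $\mathcal N_n$ with unit diffusivities and suitable balanced rate constants has a stable pattern satisfying*
$$
A^a>\tfrac12>A^u\qquad(u\ne a). \tag{4}
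$$
*For every sufficiently small $\rho>0$, the constants can be chosen so that also $F^u\ge F^*/\rho$ for all $u$.*

*Proof.* Put $k=np/V_a$ and $\sigma=\Lambda/k=\Gamma/n$, so that
$$
\sigma\le n\sigma^2\le1/C_0 .
$$
On $\mathbb R^N$ we use the norm
$$
\|z\|=\max\Big(\|z\|_\infty,\ V_a^{-1}\sum_uV_u|z^u|\Big).
$$
It satisfies $\|e_a\|=1$ and $\|z\tilde z\|\le\|z\|_\infty\|\tilde z\|$. Since $L$ is symmetric, also $\|k^{-1}\Delta\|\le\sigma$. All implied constants in Steps 2 and 3 are absolute, and $C_0$ is taken large in terms of them.

Fix $0<\rho\le\sigma^2/\|\mathbf 1\|$ and set $\theta=\rho^2(\rho/3)^n\le\rho^2$. For small parameters $\eta_1,\eta_2>0$, write $\gamma=\eta_2F$ and give the four reactions the fluxes
$$
\begin{aligned}
v_1&=\eta_1^{-1}(AB-\theta), & v_2&=k\gamma\big(B-\rho(\gamma/2)^n\big),\\
v_3&=kA^2(3\gamma-2A), & v_4&=k\gamma(A-\rho).
\end{aligned}
$$
These are mass action fluxes. They all vanish at $A^*=\rho$, $B^*=\rho(\rho/3)^n$, $\gamma^*=2\rho/3$, so the network is balanced.

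*Step 1: fast annihilation.* The equations for $z=A-B$ and $\gamma$ do not contain $v_1$, whereas
$$
\eta_1\dot B=\theta-B(B+z)+O(\eta_1).
$$
At $\eta_1=0$ the right-hand side vanishes, with derivative $-(A+B)<0$ in $B$, when
$$
A=\tfrac12\big(\sqrt{z^2+4\theta}+z\big),\qquad B=\tfrac12\big(\sqrt{z^2+4\theta}-z\big). \tag{5}
$$
Both values are positive for every real $z$. By Proposition 2, it suffices to find a suitable stable equilibrium, with $\gamma>0$, of the system
$$
\dot z=-\Delta z+k\,g(z,\gamma),\qquad\dot\gamma=-\Delta\gamma+\eta_2(nv_2-v_3). \tag{6}
$$
Here $A$ and $B$ are given by (5), and
$$
g(z,\gamma)=-\gamma z+A^2(3\gamma-2A)+\rho\gamma\big(1-(\gamma/2)^n\big).
$$
From (5) we have $0\le A-z_+=B-z_-\le\rho$ and $\theta/(A+B)\le\rho/2$. Also $\partial_zA=A/(A+B)$ and $\partial_zB=-B/(A+B)$, whence
$$
A\,\partial_zA=A-\frac{\theta}{A+B},\qquad z\,\partial_zB=B-\frac{2\theta}{A+B}. \tag{7}
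$$

*Step 2: the profile at a uniform fuel level.* Let $\gamma$ be a scalar. We continue a solution of the uncoupled problem, as is customary for weakly coupled bistable units [16]. Put
$$
g_0(z,\gamma)=-\gamma z+z_+^2(3\gamma-2z_+).
$$
This function has locally Lipschitz first derivatives. It vanishes at $z=0$ and at the larger root $\zeta(\gamma)$ of $2\zeta^2-3\gamma\zeta+\gamma=0$. For $\gamma=1$ we have $\zeta=1$, and $\partial_zg_0=-1$ at both zeros. Fix an absolute closed interval $I$ centered at $1$ on which

- $\zeta$ is smooth and $\gamma,\zeta\in[\frac34,\frac54]$;
- $\partial_zg_0\le-\frac12$ at both zeros;
- $\big((1-\gamma)\zeta\big)'\le-\frac12$.

By (7), the difference $g-g_0$ and its first derivatives are $O(\rho)$ for $|z|\le2$ and $\gamma\in I$. Note that a vector with entries $O(\rho)$ has norm $O(\sigma^2)$.

We now solve
$$
g(z,\gamma)=k^{-1}\Delta z. \tag{8}
$$
The diagonal matrix $J=\partial_zg_0(\zeta e_a,\gamma)$ has $\|J^{-1}\|\le2$. The map
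$$
z\mapsto z-J^{-1}\big(g(z,\gamma)-k^{-1}\Delta z\big)
$$
moves $\zeta e_a$ by $O(\sigma)$, and its derivative has norm $O(\sigma+\|z-\zeta e_a\|)$. It is therefore a contraction of a ball of small absolute radius around $\zeta e_a$. Its fixed point $z(\gamma)$ is smooth in $\gamma$ and equals $\zeta e_a+O(\sigma)$.

Differentiating (8) gives
$$
(J+O(\sigma))z'=-\partial_\gamma g_0(\zeta e_a,\gamma)+O(\sigma)=J\zeta'e_a+O(\sigma).
$$
Write $O_1$ for a bound that holds on $I$ for both a function and its $\gamma$-derivative. We have shown that
$$
z(\gamma)=\zeta e_a+O_1(\sigma). \tag{9}
$$
In particular (4) holds, and $\partial_zg<0$ in every compartment.

*Step 3: the fuel balance.* First restrict all vectors to the vertices $u\ne a$. There $A=O_1(\sigma)$, so $v_3/k=O_1(\sigma^2)$. Inserting (9) into the right-hand side of (8) gives
$$
z=\psi c+O_1(\sigma^2),\qquad\text{where}\quad\psi=\frac\zeta\gamma,\quad c^u=\frac{w_{ua}}{kV_u}.
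$$
Hence $B=\psi c_-+O(\sigma^2)$ and $z'=(\psi'/\psi)z+O(\sigma^2)$. Using $|\partial_zB|\le1$ and the second identity in (7), we obtain
$$
B'=(\psi'/\psi)\,z\,\partial_zB+O(\sigma^2)=(\psi'/\psi)B+O(\sigma^2)=\psi'c_-+O(\sigma^2).
$$
Thus $v_2/k=\zeta c_-+O_1(\sigma^2)$ away from $a$.

At $a$ we have $A=\zeta+O_1(\sigma)$ and $B=\theta/A$. Since $\zeta^2(3\gamma-2\zeta)=\gamma\zeta$, it follows that $v_2^a/k=O_1(\sigma^2)$ and $v_3^a/k=\gamma\zeta+O_1(\sigma)$.

Finally, $\sum_{u\ne a}V_uc^u_-=p/k=V_a/n$. The normalized net production of fuel is therefore
$$
h(\gamma):=\frac1{kV_a}\sum_uV_u(nv_2^u-v_3^u)=(1-\gamma)\zeta+O_1(n\sigma^2).
$$
For large $C_0$, the function $h$ has a zero in the interior of $I$, and $h'<0$ there.

*Step 4: stability.* Let $\eta_2\to0$ in (6). The mean $\bar\gamma$ is slow, and $(z,\gamma-\bar\gamma\mathbf 1)$ is fast, with equilibrium $(z(\bar\gamma),0)$. The fast Jacobian is block triangular. Its diagonal blocks are $-\Delta+k\,\mathrm{diag}(\partial_zg)$ and the restriction of $-\Delta$ to vectors of mean zero. Both are self-adjoint and negative definite in the volume-weighted inner product.

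The reduced vector field is a positive multiple of $h(\bar\gamma)$. Proposition 2 therefore gives a stable equilibrium of (6) for small $\eta_2$. It satisfies (4) and $\gamma^u>2/3=\gamma^*/\rho$. Fix $\eta_2$ and then take $\eta_1$ small. ∎

*Remark 1.* The number $N$ does not enter the bound on $n$. On shape-regular, quasi-uniform planar triangulations with barycentric volumes, $\Gamma=O(1/p)$. If $p$ stays bounded below under refinement, one network $\mathcal N_n$ has stable patterns at every resolution, with rate constants depending on the resolution.

**Bimolecular Networks.** The high order and the zero complex can be removed by fast intermediates and an abundant solvent. These devices are known for well-mixed systems [17, 18]. We check that they respect balance and diffusion.

**Lemma 4.** *Suppose that (2), for a balanced network with unit diffusivities, has a hyperbolic attractor in the positive orthant. Then a bimolecular, mass-conserving balanced network with unit diffusivities has a positive copy on the same mesh. The concentrations of the original species can be kept arbitrarily close to their original values. For $\mathcal N_n$ with $n+1=2^r$, it suffices to use $r+4$ species.*

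*Proof.* Choose species $X_i,X_{i'}$, possibly equal. Add a species $Y$ with concentration $\eta y$, and the reaction $X_i+X_{i'}\rightleftharpoons Y$ with flux $\eta^{-1}(x_ix_{i'}-y)$. In the old complexes, replace any chosen pairs $X_i+X_{i'}$ by $Y$, and replace the corresponding factors $x_ix_{i'}$ in the fluxes by $y$. The new network is balanced, with $y^*=x_i^*x_{i'}^*$.

In the variables $y$ and $\hat x=x+\eta y(e_i+e_{i'})$, the model is
$$
\dot{\hat x}=-\Delta\hat x+\sum_js_jv_j(x,y),\qquad\eta^2\dot y=\hat x_i\hat x_{i'}-y+O(\eta).
$$
Its reduced system is the original model, so Proposition 2 applies. Finitely many such steps make the network bimolecular. For $\mathcal N_n$, we need $r-1$ steps for the complex $2^rF$ and one step for the pairs $2A$.

Next add a solvent with concentration $\omega/\eta$. Put enough solvent molecules on the smaller side of each reaction to equalize the two sides, and multiply the corresponding monomial by that power of $\omega$. The network remains bimolecular and is balanced with $\omega^*=1$.

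The vector $\tau=\omega+\eta\sum_ix_i$ obeys $\dot\tau=-\Delta\tau$. Within the hyperplane where its mean is $1$, the affine subspace $\tau=\mathbf 1$ is invariant, and the transverse dynamics is an autonomous linear contraction. On that subspace $\omega=\mathbf 1-\eta\sum_ix_i$, so the model is an $O(\eta)$ perturbation of the previous one. Proposition 2(a) gives a copy there. The contracting transverse directions preserve hyperbolicity and attraction. ∎

We can now characterize the meshes on which the conclusion of [1] holds.

**Theorem 5.** *For a mesh, the following are equivalent.*

1. *The mesh is Delaunay.*
2. *For every balanced network and all diffusivities, every solution of (2) that stays in a compact subset of the positive orthant converges to a uniform equilibrium.*
3. *No balanced network has a pattern.*

*If these conditions fail, then every hyperbolic attractor of a smooth vector field on an open subset of a Euclidean space has a copy in (2), for some bimolecular, mass-conserving balanced network with unit diffusivities. The copy consists of strictly positive, non-uniform states.*

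*Proof.* The implication 1⇒2 is the argument of [1]. By (1) and Lemma 1, $\dot G\le0$, with equality only at uniform states where all fluxes vanish. LaSalle's principle provides a limit point of this kind, and using that point as $x^*$ in $G$ gives convergence. The implication 2⇒3 is immediate, and 3⇒1 follows from Theorem 3.

Now suppose that the mesh has a negative edge, and let a vector field $P$ on a subset of $\mathbb R^d$ have a hyperbolic attractor. Translate the attractor into $\mathbb R_+^d$. On a compact neighbourhood of it, approximate $P/(y_1\cdots y_d)$ in $C^1$ by a polynomial field. By Proposition 2(a), this standard device lets us assume that $P=P_0$, where
$$
P_t(y)=\sum_jk_j\big(y^{\alpha_j}-t\,y^{\beta_j}\big)(\beta_j-\alpha_j).
$$
Here $k_j>0$, all entries of $\alpha_j$ are positive integers, and each $\beta_j-\alpha_j$ is a signed coordinate vector.

Choose $\rho$ so small that Theorem 3 applies and $P_t$ has a copy of the attractor for all $0\le t\le\rho$. To the network of Theorem 3 add $d$ new species, with concentrations $y$, and the reactions
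$$
\alpha_j+F\rightleftharpoons\beta_j,\qquad\text{with fluxes}\quad\eta k_j\big(Fy^{\alpha_j}-F^*y^{\beta_j}\big).
$$
The enlarged network is balanced, with $y^*=\mathbf 1$.

As $\eta\to0$, the mean $\bar y$ is slow. The fast variables are $(A,B,F)$ and the deviation of $y$ from its mean. They have a stable equilibrium, given by the pattern and zero deviation. The reduced field is $\bar F\,P_{F^*/\bar F}(\bar y)$, where $\bar F\ge F^*/\rho$ is the mean fuel concentration in the pattern. Proposition 2 gives a copy on which (4) holds, and Lemma 4 completes the proof. ∎

## 4. Tolerance of a Fixed Network

Lemma 1 alone does not exclude patterns for small $\varepsilon$, because rate constants and concentration ratios are unrestricted. We therefore replace the chemical potentials by other test vectors. These still satisfy the sign relations (1), but their variation over the mesh is bounded in terms of the stoichiometry and $\chi$ alone.

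**Theorem 6.** *Consider a network with $m$ species and order at most $\nu$, where $\nu\ge1$, and put*
$$
H=(4\nu)^{m(1+\min(N,m+1))}\le(4\nu)^{m(m+2)} .
$$
*If the mesh satisfies*
$$
\varepsilon\,H\ln(2H\chi)\le4, \tag{10}
$$
*then (2) has no pattern, whatever the balanced rate constants, the diffusivities and the volumes.*

*Proof.* Suppose that $x$ is a pattern. Define
$$
Q(y)=\mu_{\min}^{-1}\sum_i\sqrt{y_i}^{\,\mathsf T}L\sqrt{y_i},
$$
and set $y_i=td_ix_i$, with $t>0$ chosen so that $Q(y)=1$. The steady state equations become
$$
(Ly)^u=tV_u\sum_js_jv_j(x^u). \tag{11}
$$
Put $\delta=1/(H\chi)$, $\ell=\ln(2/\delta)$ and $R=H\ell/4$.

*Step 1: truncation.* Each $\sqrt{y_i}$ lies within Euclidean distance $1$ of a constant vector, so its entries differ by at most $\sqrt2$. The entries of $\max(\sqrt{y_i},\delta)$ thus have ratios at most $1+\sqrt2/\delta\le2/\delta$. Hence there are constants $c_i$ for which
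$$
b_i^u:=\ln\max(y_i^u,\delta^2)-c_i\in[-\ell,\ell].
$$

*Step 2: bounded test vectors.* To each vertex $u$ attach the following linear constraints on unknowns $\lambda^u,\lambda^*\in\mathbb R^m$, where $\lambda^*$ is shared by all vertices:
$$
\begin{aligned}
&\operatorname{sgn}\big(v_j(x^u)\big)\,s_j^{\mathsf T}(\lambda^u-\lambda^*)\le0&&\text{for all }j,\\
&\lambda_i^u\le b_i^u,\ \text{ with equality if }y_i^u>\delta^2,&&\text{for all }i.
\end{aligned}\tag{12}
$$
By (1), the constraints of all vertices are satisfied simultaneously by $\lambda_i^u=\ln y_i^u-c_i$ and $\lambda_i^*=\ln(td_ix_i^*)-c_i$. We claim that there is also a simultaneous solution with $\|\lambda^u\|_\infty\le R$ for all $u$.

Choose any $\min(N,m+1)$ vertices. Their constraints define a nonempty polyhedron in $D=m(1+\min(N,m+1))$ variables. The constraint rows are integer vectors of Euclidean length at most $2\nu$, and the right-hand sides are at most $\ell$ in absolute value.

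We use the standard bound for such systems [19]. A minimal face of the polyhedron is an affine space defined by turning some linearly independent constraints into equations. In these equations choose a maximal nonsingular square submatrix, and set the other variables to zero. The determinant of the submatrix is a nonzero integer. Cramer's rule and Hadamard's inequality then give a point of the polyhedron whose coordinates have absolute value at most
$$
D(2\nu)^{D-1}\ell\le(4\nu)^{D-1}\ell\le R .
$$

Let $C_u\subset\mathbb R^m$ be the set of those $\lambda^*$ for which the constraints of vertex $u$ have a solution with $\|\lambda^u\|_\infty\le R$. These sets are convex, and we have just shown that any $\min(N,m+1)$ of them intersect. By Helly's theorem they all intersect, which proves the claim.

Fix such a solution. From (11), (12) and $\mathbf 1^{\mathsf T}L=0$,
$$
\sum_i\lambda_i^{\mathsf T}Ly_i=\sum_u(\lambda^u-\lambda^*)^{\mathsf T}(Ly)^u\le0. \tag{13}
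$$

*Step 3: the same sum is positive.* Put $\tilde y_i^u=\exp(\lambda_i^u+c_i)$. By (12), either $\tilde y_i^u=y_i^u$, or both numbers lie in $(0,\delta^2]$. Since $H\ge64^m\ge64m^2$, the triangle inequality gives
$$
\sqrt{Q(\tilde y)}\ge1-\delta\sqrt{m\chi}\ge\tfrac12 .
$$
Lemma 1 applies to each $\tilde y_i$ with $T=2R$, and (10) says that $\varepsilon T\le2$. Therefore
$$
\mu_{\min}^{-1}\sum_i\lambda_i^{\mathsf T}L\tilde y_i\ge2Q(\tilde y)\ge\tfrac12 .
$$
On the other hand, using $m\le\sqrt H/8$, $\ell\le\sqrt{2H\chi}$ and $\chi\ge2$,
$$
\mu_{\min}^{-1}\Big|\sum_i\lambda_i^{\mathsf T}L(y_i-\tilde y_i)\Big|\le m\chi R\delta^2=\frac{m\ell}{4H\chi}\le\frac1{32}.
$$
The last two estimates contradict (13). ∎

*Remark 2.* The proof uses the kinetics only through (1). It therefore covers balanced Michaelis-Menten kinetics, and constants $\kappa_j$ that vary between compartments.

**Corollary 7.** *For all $m$, $\nu$ and $\vartheta_0>0$ there is $c>0$ with the following property. Let a planar triangulation with $N$ vertices carry the cotangent weights and any positive volumes, and let all its angles lie in $[\vartheta_0,\ \pi/2+c/\ln N]$. Then no balanced network with $m$ species and order at most $\nu$ has a pattern on it.*

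*Proof.* Put $\vartheta=c/\ln N$. The form $y^{\mathsf T}Ly$ is the sum, over the triangles, of the Dirichlet energies $E$ of the linear interpolant. An obtuse triangle contributes at least $-\frac12\tan\vartheta$ to the weight of its longest edge $uu'$, and all other contributions are nonnegative. If $\phi_1,\phi_2$ are its acute angles, then
$$
(y^u-y^{u'})^2\le2(\cot\phi_1+\cot\phi_2)E .
$$
Summation gives $\varepsilon\le2\cot\vartheta_0\tan\vartheta$.

The form $L$ is comparable to the unweighted graph Laplacian, with constants depending only on $\vartheta_0$. The nonzero eigenvalues of the latter lie in $[N^{-2},N]$. Hence $\chi\le C(\vartheta_0)N^4$, and (10) holds for small $c$. ∎

**The Number of Species.** For a non-Delaunay mesh, let $m_*$ be the least number of species in a bimolecular balanced network that has a pattern on it.

**Corollary 8.** *With an absolute constant $C$,*
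$$
\frac1{6(N+1)}\log_2\frac4{\varepsilon\ln(2\chi)}\ <\ m_*\ \le\ 2\log_2\Big(\frac\chi\varepsilon\,\frac{V_{\max}}{V_{\min}}\Big)+C .
$$
*The upper bound holds even if the network must be mass-conserving, the diffusivities equal and the pattern stable. In particular, $m_*=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$ on any family of meshes with bounded $\chi$ and bounded volume ratio.*

*Proof.* For $\nu=2$ we have $H\le8^{m(N+1)}$ and $\ln(2H\chi)\le H\ln(2\chi)$. By Theorem 6, a pattern requires $\varepsilon\,64^{m(N+1)}\ln(2\chi)>4$. This is the lower bound.

For the upper bound choose $a$ to maximize $p$. The eigenvalues of $L_-$ are then at most $2p$, so $\varepsilon\le2p/\mu_{\min}$. Also $\Lambda\le N\mu_{\max}/V_{\min}$. Thus $\Gamma\le2\chi V_{\max}/(\varepsilon V_{\min})$. Apply Theorem 3 and Lemma 4 with the least $r$ such that $2^r-1\ge C_0\Gamma^2$. ∎

**The Logarithmic Factor.** For a fixed network, (10) guarantees a tolerance of order $1/\ln\chi$. For general weights this order cannot be improved.

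**Proposition 9.** *There are a fixed $n$ and a sequence of meshes with $\varepsilon\to0$ and $\varepsilon\ln\chi$ bounded, on each of which $\mathcal N_n$ has a stable pattern for suitable balanced rate constants.*

*Proof.* For $q\ge24$ take the vertices $0,\dots,q+1$. Put $\phi^j=2^{-j}$ for $j<q$, and $\phi^q=\phi^{q+1}=0$. The nonzero weights are
$$
w_{j,j+1}=\frac{1+j/q}{\phi^j-\phi^{j+1}}\quad(0\le j<q),\qquad w_{q,q+1}=2^q,\qquad w_{j,q+1}=-\frac{2^j}q\quad(0<j<q).
$$
Thus $2^j\le w_{j,j+1}\le2^{j+2}$ for $0\le j\le q$. Telescoping and Young's convolution inequality give
$$
\sum_{j=0}^q2^j(y^j-y^{q+1})^2\le(1-2^{-1/2})^{-2}\sum_{j=0}^q2^j(y^j-y^{j+1})^2 .
$$
The constant is less than $12$, so $L_-\preceq(12/q)(L+L_-)$. It follows that $L$ lies between the weighted path Laplacian $L+L_-$ and half of it. Hence $L$ is positive semidefinite with kernel $\mathbb R\mathbf 1$, and we have $\varepsilon\le24/q$ and $\ln\chi=O(q)$.

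Let $\tilde L$ be the Schur complement (Kron reduction) of $L$ on $\{0,q,q+1\}$. Direct calculation gives $(L\phi)^j=0$ for $0<j<q$. The first column of $\tilde L$ therefore consists of the remaining entries of $L\phi$, which are
$$
1,\qquad-(2-1/q),\qquad1-1/q .
$$
Give these three vertices the volumes $V_u=\sum_{u'}|\tilde L_{uu'}|$. For the three-vertex mesh with $a=0$ we get $\Lambda=1$, $p=1-1/q$ and $\Gamma\le5$. Fix $n\ge25C_0$. By the proof of Theorem 3, system (6) on this mesh has a stable equilibrium, and its $\gamma$ tends to a positive constant vector as $\eta_2\to0$. Fix $\eta_2$ so small that the $L$-harmonic extension of $\gamma$ to all vertices is positive.

Give the other vertices volume $\eta$, and consider (6) on the full mesh. At those vertices,
$$
\eta\dot z=-Lz+O(\eta),\qquad\eta\dot\gamma=-L\gamma+O(\eta).
$$
The corresponding principal submatrix of $L$ is positive definite, and the reduced system is (6) for $\tilde L$. Proposition 2 gives a stable non-uniform equilibrium with $\gamma>0$. Step 1 in the proof of Theorem 3 turns it into a stable pattern, whatever the signs of $z$. ∎

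## 5. Chemical Example

Consider a rhombus with unit sides, divided into two triangles by its long diagonal. Let the angles opposite the diagonal be $\pi/2+\vartheta$, with $0<\vartheta<\pi/6$, so that the circumcentric volumes are positive. The diagonal has weight $-\tan\vartheta$, and each side has weight $(1+\sin\vartheta)/(2\cos\vartheta)$. The difference of the two coordinate vectors at the ends of the diagonal is an eigenvector of $L$ and spans the range of $L_-$. This gives
$$
\varepsilon=\frac{2\sin\vartheta}{1-\sin\vartheta}.
$$
As $\vartheta\to0$, we have $\chi\to8$ and all volumes tend to $1/4$. These four compartments therefore support stable patterns and limit cycles for every such $\vartheta$, and a bimolecular network needs $\Theta(\log(1/\vartheta))$ species to form a pattern. By Lemma 1, a pattern contains a concentration ratio above $10^4$ when $\vartheta=10^\circ$, and above $10^{48}$ when $\vartheta=1^\circ$.

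Particular networks can be far more tolerant than (10) guarantees. The enzyme mechanism used as the example in [1] needs no condition on the weights.

**Proposition 10.** *The network $X_1+X_2\rightleftharpoons X_3\rightleftharpoons X_1+X_4$ has no pattern on any mesh, for any positive rate constants and diffusivities.*

*Proof.* In the variables $y_i=d_ix_i$, write $v_1=k_1y_1y_2-k_{-1}y_3$ and $v_2=k_2y_3-k_{-2}y_1y_4$. At a positive steady state, $y_1+y_3$ and $y_2+y_3+y_4$ lie in $\ker L$ and are constant. There is a positive zero $y^*$ of both fluxes with the same values of these two quantities [20].

Put $\xi_1=y_2^*-y_2$ and $\xi_2=y_4-y_4^*$. Then $y_3-y_3^*=y_1^*-y_1=\xi_1-\xi_2$, and
$$
\Delta\xi_1=v_1=-k_1y_1\xi_1-c_1(\xi_1-\xi_2),\qquad\Delta\xi_2=v_2=-k_{-2}y_1\xi_2+c_2(\xi_1-\xi_2),
$$
where $c_1=k_1y_2^*+k_{-1}$ and $c_2=k_2+k_{-2}y_4^*$. Consequently,
$$
0\le\frac{\xi_1^{\mathsf T}L\xi_1}{c_1}+\frac{\xi_2^{\mathsf T}L\xi_2}{c_2}
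=-\sum_uV_u\Big[\frac{k_1}{c_1}y_1^u(\xi_1^u)^2+\frac{k_{-2}}{c_2}y_1^u(\xi_2^u)^2+(\xi_1^u-\xi_2^u)^2\Big].
$$
Hence $\xi_1=\xi_2=0$. ∎

## 6. Concluding Observations

Nonnegativity of the edge weights is exactly the condition under which a mesh excludes patterns for all balanced networks at once. A symmetric, conservative and positive semidefinite discretization of diffusion does not suffice, since one negative edge can supply the free energy for any hyperbolic attractor. Our constructions use widely separated rate constants, and Lemma 1 shows that large concentration ratios are unavoidable when the defect is small.

Two questions about a fixed network remain open. Theorem 6 concerns positive steady states, and we do not know whether a comparable threshold excludes oscillations. The meshes in Proposition 9 have exponentially graded weights, and we do not know whether the factor $\ln N$ in Corollary 7 is needed for shape-regular triangulations.
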